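# How Far Can Quantization Constraints Be Annealed at No Loss? A Quadratic Law for Over-Parameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-constrained methods such as `ASkewSGD` keep every weight within a tolerance of the quantization levels and anneal that tolerance to zero. We ask at which tolerance the optimal loss starts to rise. For a linear model or a neuron with $n$ weights, $m$ samples in general position and a sufficiently long integer grid, we prove that the worst-case answer is $\Theta(1/n+m^2/n^2)$. The upper bound comes with an explicit bit width, and the lower bound holds at every bit width. The same result determines, up to absolute constants, the largest covering radius of an $m$-dimensional lattice zonotope with $n$ generators in general position. It improves on the bound $m/n$ conjectured by Henze and Malikiosis (2017) and proved by Alon, Bucić and Davies (2026).

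## 1 INTRODUCTION

### 1.1 Annealing toward the Grid

Leconte et al. (2023) replace the discrete constraints of quantized training by a set $C_\varepsilon$ of weights lying near the quantization levels, and then decrease $\varepsilon$. Wong and Wai (2024) describe these sets by piecewise quadratic constraints and study two algorithms for minimizing the loss over them. They report that accuracy falls sharply once annealing begins on ResNet-18, and they call for a theory of what over-parameterization contributes to quantization.

Both papers study stationary points at a fixed $\varepsilon$. This leaves open whether a rise in the loss comes from the optimizer or from the set $C_\varepsilon$ itself.

### 1.2 The Question

*How small can $\varepsilon$ be while $C_\varepsilon$ still contains weights that reproduce every training prediction of the full-precision model?*

Counting suggests an answer. Given $m$ linear equations in $n$ weights, we can put $n-m$ weights on the grid and leave the other $m$ at distance at most $1/2$. Spreading these offsets evenly would give a tolerance of $m/(2n)$. We show that this has the wrong order whenever $1\ll m\ll n$.

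### 1.3 Contributions

- We prove that a tolerance of $O(1/n+ms/n^2)$ is lossless whenever every set of $s\le n/16$ weights can fit the $m$ samples (Theorem 1). General position is the case $s=m$. The extra bits needed are logarithmic in $n$ and in a condition number.
- We construct integer data attaining this order (Theorem 2).
- We deduce that lattice zonotopes in general position have worst-case covering radius $\Theta(1/n+m^2/n^2)$ for all $m\le n$. For $m=o(\sqrt n)$ it is $(1+o(1))/n$, so that many samples cost asymptotically as much as one (Corollary 2).

## 2 RELATED WORKS

### 2.1 Rounding in the Null Space

Lybrand and Saab (2021) use over-parameterization to reduce the output error of a fully rounded neuron. Chee et al. (2025) use discrepancy methods to round most weights while preserving linearized sample losses. Membership in $C_\varepsilon$ is a different requirement: *all* weights must be near the grid. We also require the outputs to be preserved exactly.

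### 2.2 View Obstruction and Lattice Zonotopes

Geometrically, we ask how small the cubes around the points of $\mathbb Z^n$ can be if they must meet every flat of codimension $m$ in general position. This problem goes back to Schoenberg (1978).

Henze and Malikiosis (2017) study it through the zonotope $Z=X[0,1]^n$, where $X\in\mathbb Z^{m\times n}$ has no vanishing $m\times m$ minor, and its covering radius
$$\mu(Z)=\inf\{t>0: tZ+\mathbb Z^m=\mathbb R^m\}.$$
Our letters $m,n$ are theirs interchanged. They prove $\mu(Z)=O(m\log m/(n-m+1))$ and give examples with $\mu(Z)\ge 1/(n-m+1)$. They conjecture $\mu(Z)\le m/n$, which is attained for $m=1$ and $m=n-1$. Alon, Bucić and Davies (2026, Theorem 4) prove this conjecture.

These are the best bounds we know of. Inserting the recent linear flatness theorem (arXiv:2612.28987) into the argument of Henze and Malikiosis does not improve the order $m/n$.

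### 2.3 Sources of the Techniques

The upper bound uses an inhomogeneous transference inequality of the kind studied by Banaszczyk (1993). We apply it along a chain of sublattices, in the spirit of Kannan and Lovász (1988). Bounding a covering radius or diameter through a Dirichlet eigenvalue is an idea of Cheng (1975) and Yudin (1996). Our test function uses a change of variables modeled on Barthe (1998).

The gain over $m/n$ comes from applying Plotkin's (1960) counting argument to integer vectors near the row space of the data. Karingula and Lovett (2021) made the related observation that integer matrices in general position need large entries. The lower bound starts from an integer version of the expander codes of Sipser and Spielman (1996).

## 3 PRELIMINARIES

### 3.1 The Critical Tolerance

We use the $k$-bit levels $\mathcal Q=\{-2^{k-1},\dots,2^{k-1}-1\}$. Write $r(t)$ for the distance from $t$ to $\mathcal Q$. On this grid, the constraint function of Wong and Wai (2024, Definition 5) is
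$$\varphi_\varepsilon(t)=\begin{cases}\varepsilon-r(t)(1-r(t)),&\min\mathcal Q\le t\le\max\mathcal Q,\\ \varepsilon-r(t),&\text{otherwise.}\end{cases}$$
Let $C_\varepsilon=\{w\in\mathbb R^n:\varphi_\varepsilon(w_i)\ge0\text{ for all }i\}$, and let $\mathrm d_\infty$ denote distance in the maximum norm. Then
$$\{w:\mathrm d_\infty(w,\mathcal Q^n)\le\varepsilon\}\subseteq C_\varepsilon\subseteq\{w:\mathrm d_\infty(w,\mathcal Q^n)\le2\varepsilon\}.\tag{1}$$
The constraint of Leconte et al. (2023) with parameter $\varepsilon^2$ defines the same set.

Let $X\in\mathbb R^{m\times n}$ hold one sample per row, with linearly dependent rows removed.

**Definition 1.** For $w\in\mathbb R^n$, the *critical tolerance* and the *grid distance* are
$$\varepsilon_k(X,w)=\min\{\varepsilon\ge0: Xw'=Xw\text{ for some }w'\in C_\varepsilon\},$$
$$\delta(X,w)=\inf\{\mathrm d_\infty(w',\mathbb Z^n):Xw'=Xw\}.$$

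Suppose the loss is a continuous function of the predictions, with unique minimizer $Xw$. Then its minimum over $C_\varepsilon$ equals the full-precision minimum exactly when $\varepsilon\ge\varepsilon_k(X,w)$. By (1),
$$\varepsilon_k(X,w)\ge\delta(X,w)/2\quad\text{for every }k.\tag{2}$$

### 3.2 Redundancy of the Weights

**Assumption 1.** Every $s$ columns of $X$ have rank $m$, where $1\le m\le s\le n$.

The case $s=m$ is called *general position*. Let $V$ be the row space of $X$. Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $\ker X$. Put
$$\theta=\frac sn,\qquad \sigma=\min\{\|v_S\|_2: v\in V,\ \|v\|_2=1,\ |S|=s\},$$
where $v_S$ is the restriction of $v$ to the coordinates in $S$. Assumption 1 is equivalent to $\sigma>0$, and always $\sigma\le1$.

## 4 GUARANTEES FOR LOSSLESS ANNEALING

**Theorem 1.** Let Assumption 1 hold with $s\le n/16$, and set
$$\bar\delta=\frac1{2(n-s+1)}+\frac{233\,\theta^{1/6}}n+\frac{200\,ms}{n^2},\qquad M=\frac{24n}{\sigma\sqrt\theta}.$$
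For every $w\in\mathbb R^n$ there is $w'$ such that
$$Xw'=Xw,\qquad \mathrm d_\infty(w',\mathbb Z^n)\le\bar\delta,\qquad\|w'-w\|_2\le M.$$
In particular, $\varepsilon_k(X,w)\le\bar\delta$ whenever $2^{k-1}\ge\|w\|_\infty+M+2$.

The conditioning of the data affects only the bit width. The proof is in Appendix A, and its idea is as follows. An integer vector $u\in V$ obstructs rounding, because $\langle u,w\rangle$ cannot be changed within $\ker X$. The obstruction is stronger when $u$ is shorter. Counting nonzero entries gives only $\|u\|_1>n-s$, which leads to the order $m/n$. However, many short integer vectors cannot differ pairwise in almost every coordinate. Outside a subspace of small dimension, the obstructions therefore have length $\Omega(n/\theta)$, and that subspace can be handled separately.

**Corollary 1.** Fix a feedforward network and a training set. Suppose that the hypotheses of Theorem 1, including the condition on $k$, hold for the input matrix and incoming weights of every neuron, with no weight sharing. If $\varepsilon$ is at least the largest of the resulting values $\bar\delta$, then some weights in $C_\varepsilon$ give the same outputs on the training set.

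*Proof.* Replace the incoming weights $w$ of each neuron by the corresponding $w'$. By induction on depth, no pre-activation changes. □

**Remark 1.** The bit width must depend on $\sigma$. Take $X=(1,t,\dots,t)$ with $0<t\le1$, $s=1$ and $w=(1/2,0,\dots,0)$. Here $\sigma\ge t/\sqrt n$. Any solution of $Xw'=Xw$ within $1/4$ of $\mathbb Z^n$ satisfies $\|w'\|_\infty\ge1/(4nt)\ge 1/(4n^{3/2}\sigma)$. Thus $\log_2(1/\sigma)-O(\log n)$ bits can be necessary.

**Remark 2.** The choice of grid point matters. For $\varepsilon<1/4$, the set $C_\varepsilon$ consists of one box per grid point. Let $z$ be the grid point nearest to $w$, and suppose that $w-z$ is uniform on $[-1/2,1/2]^n$. Every solution of $Xw'=Xw$ satisfies
$$\|w'-z\|_\infty^2\ge\|P(w-z)\|_2^2/n,$$
and the right side has mean $m/(12n)$. An annealing run confined to the nearest box therefore needs a root-mean-square tolerance of $\Omega(\sqrt{m/n})$ to remain lossless.

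## 5 WORST-CASE DATA AND THE QUADRATIC LAW

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For all $1\le m\le s\le n$, there are $X\in\mathbb Z^{m\times n}$ satisfying Assumption 1 and $w\in\mathbb R^n$ such that
$$\delta(X,w)\ge\max\left\{\frac1{2(n-s+1)},\ \frac{c\,ms}{n^2}\right\}.$$

By (2), this bounds the critical tolerance from below at every bit width.

The proof is in Appendix B. We need a matrix with small minors in which every $s$ columns still have full rank. We obtain one by composing a sparse parity-check lattice with a random integer map whose coefficients decay harmonically. A small-ball estimate that accounts for the arithmetic complexity of each vector lets us take a union bound with no logarithmic loss.

**Corollary 2.** Let $\delta^*(n,m,s)$ be the supremum of $\delta(X,w)$ over all $w$ and all real $X$ satisfying Assumption 1. All constants below are absolute.

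(a) If $s\le n/16$ or $s=m$, then $\delta^*(n,m,s)=\Theta(1/n+ms/n^2)$.

(b) If $ms=o(n)$, then $\delta^*(n,m,s)=(1+o(1))/(2n)$.

(c) For all $1\le m\le n$, the supremum of $\mu(Z)$ over lattice zonotopes in $\mathbb R^m$ with $n$ generators in general position is
$$\Theta\left(\frac1n+\frac{m^2}{n^2}\right).$$
It equals $(1+o(1))/n$ when $m=o(\sqrt n)$.

*Proof.* Parts (a) and (b) follow from Theorems 1 and 2, using the trivial bound $\delta\le1/2$ when $s=m>n/16$.

For (c), an integer matrix satisfies $X\mathbb Z^n\subseteq\mathbb Z^m$. Hence $\mu(X[0,1]^n)\le2\sup_w\delta(X,w)$, with equality if $X\mathbb Z^n=\mathbb Z^m$. For the matrix of Theorem 2, we arrange equality by replacing its rows with a basis of $V\cap\mathbb Z^n$. This preserves both its kernel and general position. □

## 6 CONCLUSION

For data in general position and a sufficiently long grid, the worst-case lossless tolerance has order $1/n$ up to about $\sqrt n$ samples and order $(m/n)^2$ beyond that point. The result concerns the feasible set, and we give no efficient method for finding the right box. The bit width in Theorem 1 also exceeds the one to four bits used in low-precision training. The optimal trade-off between bit width and tolerance, and whether an annealing algorithm can attain it, are left open.

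## A PROOF OF THEOREM 1

Throughout this appendix, $\theta\le1/16$. Set $\eta=\sigma\sqrt\theta/4$ and
$$\mathcal R(\rho)=\{u\in\mathbb Z^n:\|u\|_1\le\rho,\ \|P^\perp u\|_2\le\eta\}.$$
Lemma 1 shows that these vectors span few dimensions. Lemmas 2 and 3 show that the remaining integer vectors can be dealt with by a small correction.

**Lemma 1.** (Few Short Obstructions) Let $\rho_1=n/(128\sqrt\theta)$ and $\rho_2=n/(200\theta)$.

(a) A nonzero $u\in\mathbb Z^n$ with $\|P^\perp u\|_2<\sigma/2$ has fewer than $s$ zero coordinates.

(b) $\dim\operatorname{span}\mathcal R(\rho_1)\le1$.

(c) $\dim\operatorname{span}\mathcal R(\rho_2)\le(6/\theta)^{1/3}$.

*Proof.* (a) If $u_S=0$ with $|S|=s$, then $\sigma\|Pu\|_2\le\|(Pu)_S\|_2\le\|P^\perp u\|_2$. Hence $1\le\|u\|_2\le(2/\sigma)\|P^\perp u\|_2$, a contradiction.

The other two parts use the following claim.

*Claim.* Let $\mathcal F\subset\mathbb Z^n$ be finite with $|\mathcal F|\ge1/\theta$, and suppose that $\|P^\perp(u-u')\|_2<\sigma/2$ for all $u,u'\in\mathcal F$. Then $\max_{u\in\mathcal F}\|u\|_1\ge n/(64\theta)$.

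Write the maximum as $rn$. Draw $u,u'\in\mathcal F$ and $i\in[n]$ uniformly and independently. By (a),
$$\mathbb P(u_i=u_i')\le1/|\mathcal F|+\theta\le2\theta.$$
Markov's inequality gives $\mathbb P(|u_i|\le2r)\ge1/2$, and $[-2r,2r]$ contains at most $4r+1$ integers. Cauchy–Schwarz for each fixed $i$, followed by Jensen's inequality, gives
$$\mathbb P(u_i=u_i')\ge\frac{\mathbb E_i\big[\mathbb P(|u_i|\le2r\mid i)^2\big]}{4r+1}\ge\frac1{16r+4}.$$
Thus $16r\ge1/(2\theta)-4\ge1/(4\theta)$, which proves the claim.

(b) Suppose that $u,v\in\mathcal R(\rho_1)$ are independent. Let $\mathcal F$ consist of all $au+bv$ with integers $0\le a,b<\theta^{-1/2}$. It has at least $1/\theta$ elements. The $P^\perp$-component of any difference has norm less than $2\theta^{-1/2}\eta=\sigma/2$. Every element has $\ell_1$-norm less than $2\theta^{-1/2}\rho_1=n/(64\theta)$. This contradicts the claim.

(c) Take $j$ independent vectors in $\mathcal R(\rho_2)$. Let $\mathcal F$ consist of the sums of three of them, with repetition allowed, so that $|\mathcal F|\ge j^3/6$. The $P^\perp$-component of any difference has norm at most $6\eta<\sigma/2$. Every element has $\ell_1$-norm at most $3\rho_2<n/(64\theta)$. The claim forces $j^3/6<1/\theta$. □

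Vectors $v_i\in\mathbb R^d$ are in *Lewis position* if $\sum_i v_iv_i^\top/\|v_i\|_2=I$, where zero vectors are omitted. Every finite spanning family can be put in this position by an invertible linear map (Lewis, 1978). With $c_i=\|v_i\|_2$ and $a_i=v_i/c_i$, we then have
$$\sum_i c_ia_ia_i^\top=I,\qquad\sum_ic_i=d,\qquad\sum_i|\langle v_i,y\rangle|\le\sqrt d\,\|y\|_2,\tag{3}$$
the last by Cauchy–Schwarz. For a nonzero function $f$, write $\mathcal E(f)=\int\|\nabla f\|_2^2\big/\int f^2$.

**Lemma 2.** (Test Function) If the $v_i\in\mathbb R^d$ are in Lewis position, there is a nonzero smooth $f$ supported in $Z_0=\sum_i[-v_i,v_i]$ with $\mathcal E(f)\le3d$.

*Proof.* For $y\in\mathbb R^d$, put $t_i=1+\langle a_i,y\rangle^2$ and
$$T(y)=\sum_ic_i\arctan(\langle a_i,y\rangle)\,a_i.$$
The Jacobian $D=\sum_ic_it_i^{-1}a_ia_i^\top$ is positive definite. So $T$ is strictly monotone, and it is a diffeomorphism onto an open set $\Omega\subseteq\frac\pi2Z_0$.

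Define $\Phi$ on $\Omega$ by $\Phi(T(y))=\frac12\sum_ic_i\log t_i$. The gradient of the right side in $y$ is $Dy$. Therefore $\nabla\Phi=y$ and $\nabla^2\Phi=D^{-1}$ at the point $T(y)$. The matrix
$$\sum_ic_i\begin{pmatrix}t_i&1\\1&t_i^{-1}\end{pmatrix}\otimes a_ia_i^\top$$
is positive semidefinite, so its Schur complement gives $D^{-1}\preceq\sum_ic_it_ia_ia_i^\top$. Taking traces and using (3),
$$\Delta\Phi\le d+\|y\|_2^2=d+\|\nabla\Phi\|_2^2.$$
Thus $F=e^{-\Phi}$ satisfies $-\Delta F\le dF$ and $0<F\le1$.

Since $\Phi(T(y))\to\infty$ as $\|y\|_2\to\infty$, the function $f_\tau=(F-\tau)_+$ has compact support in $\Omega$ for each $\tau>0$. Integration by parts gives
$$\int\|\nabla f_\tau\|_2^2=\int\langle\nabla f_\tau,\nabla F\rangle=-\int f_\tau\Delta F\le d\int_\Omega F^2.$$
Hence $\limsup_{\tau\to0}\mathcal E(f_\tau)\le d$. Rescaling from $\frac\pi2Z_0$ to $Z_0$ multiplies $\mathcal E$ by $\pi^2/4<3$. We take $\tau$ small and mollify. □

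**Lemma 3.** (Transference) Let $\Lambda$ be a subgroup of $\mathbb Z^n$, let $d=\dim P(\operatorname{span}\Lambda)$, and let $\rho\ge\sqrt n\,\eta$. Suppose that $x\in\mathbb R^n$ satisfies $\langle u,x\rangle\in\mathbb Z$ for all $u\in\Lambda\cap\mathcal R(\rho)$. Then there are $\xi\in\mathbb R^n$ and $h\in\ker X$ such that
$$\|\xi\|_\infty\le d/\rho,\qquad\|h\|_2\le3n/\eta,\qquad\langle u,x-\xi-h\rangle\in\mathbb Z\ \text{ for all }u\in\Lambda.$$

*Proof. Step 1: change of coordinates.* Let $U=P(\operatorname{span}\Lambda)$, with orthogonal projection $P_U$. Then $\Lambda\subset U\oplus\ker X$, and $P_Uu=Pu$ for $u\in\Lambda$. Let $\mathbf e_i$ be the coordinate vectors. Choose an isomorphism $L:\mathbb R^d\to U$ for which the vectors $v_i=L^{-1}P_U\mathbf e_i$ are in Lewis position, and an isometry $O:\mathbb R^{n-m}\to\ker X$. Define an isomorphism onto $U\oplus\ker X$ by
$$\Psi(y_1,y_2)=\frac{\sqrt d}{\rho}Ly_1+\frac1\eta Oy_2.$$
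If $d=0$, the first factor is omitted throughout.

For $u\in\Lambda$ we have $(Pu)_i=\langle L^\top u,v_i\rangle$, so (3) gives
$$\|\Psi^\top u\|_2^2\ge\|Pu\|_1^2/\rho^2+\|P^\perp u\|_2^2/\eta^2.$$
Also $\|u\|_1/\rho\le\|Pu\|_1/\rho+\|P^\perp u\|_2/\eta$, because $\rho\ge\sqrt n\,\eta$. If $u\notin\mathcal R(\rho)$, the last sum therefore exceeds $1$, and so $\|\Psi^\top u\|_2^2>1/2$.

Choose $y$ so that $\Psi y$ is the orthogonal projection of $x$ onto $U\oplus\ker X$. Then $\langle\Psi^\top u,y\rangle=\langle u,x\rangle$ for $u\in\Lambda$. Extend the discrete group $\Psi^\top\Lambda$ to a full-rank lattice $\Lambda'$ by adjoining an orthonormal basis of its orthogonal complement. Each new lattice vector has norm at least $1$. Consequently,
$$\nu\in\Lambda',\ \langle\nu,y\rangle\notin\mathbb Z\quad\Longrightarrow\quad\|\nu\|_2^2>1/2.\tag{4}$$

*Step 2: spectral argument.* Let $\Gamma$ be the dual lattice of $\Lambda'$, let $Z_0=\sum_i[-v_i,v_i]$, and put
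$$K=\sqrt d\,Z_0\times2\sqrt n\,[-1,1]^{n-m}.$$
Apply Lemma 2 to both factors, rescale, and take the product of the two functions. This gives a smooth $f$ supported in $K/2$ with $\mathcal E(f)\le12+3=15$.

On the torus obtained by dividing by $\Gamma$, define the Lipschitz function $F=\big(\sum_{z\in\Gamma}f(\cdot+z)^2\big)^{1/2}$. It satisfies $\int F^2=\int f^2$. By Cauchy–Schwarz, $\|\nabla F\|_2^2\le\sum_z\|\nabla f(\cdot+z)\|_2^2$ almost everywhere. Hence $\mathcal E(F)\le15$.

Suppose that $y\notin\Gamma+K$. Then $F$ and $F(\cdot-y)$ have disjoint supports, so $g=F-F(\cdot-y)$ is nonzero and $\mathcal E(g)\le15$. Its Fourier coefficients are
$$\hat g(\nu)=(1-e^{-2\pi i\langle\nu,y\rangle})\hat F(\nu),\qquad\nu\in\Lambda'.$$
By (4), they vanish unless $\|\nu\|_2^2>1/2$. Parseval's identity then gives $\mathcal E(g)\ge2\pi^2>15$, a contradiction.

*Step 3: return to the weights.* We have shown that $y-y'\in\Gamma$ for some $y'\in K$. By the definition of $K$, we can write $\Psi y'=P_U\xi+h_0$ with $\|\xi\|_\infty\le d/\rho$, $h_0\in\ker X$ and $\|h_0\|_2\le2n/\eta$.

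For $u\in\Lambda$ we have $\langle u,P_U\xi\rangle=\langle u,\xi-P^\perp\xi\rangle$. So $h=h_0-P^\perp\xi$ gives the required integrality. Finally, $\|P^\perp\xi\|_2\le\sqrt n\,d/\rho\le n/\eta$. □

*Proof of Theorem 1.* Since $n\ge16$, we have $\sqrt n\,\eta\le n/64\le\min\{\rho_1,\rho_2\}$. We make three corrections.

First, Lemma 1(b) shows that either $\mathcal R(\rho_1)=\{0\}$, or its elements are integer multiples of one primitive vector $u_0\in\mathcal R(\rho_1)$. In the first case set $\xi_1=0$. In the second, $\|u_0\|_1\ge n-s+1$ by Lemma 1(a), and we choose a multiple $\xi_1$ of $\operatorname{sign}(u_0)$ with
$$\langle u_0,w-\xi_1\rangle\in\mathbb Z,\qquad\|\xi_1\|_\infty\le\frac1{2(n-s+1)}.$$

Second, apply Lemma 3 to $x=w-\xi_1$, with $\rho=\rho_1$ and $\Lambda$ generated by $\mathcal R(\rho_2)$. We obtain $\xi_2,h_2$ such that $w-\xi_1-\xi_2-h_2$ has an integer inner product with every vector of $\mathcal R(\rho_2)$. By Lemma 1(c),
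$$\|\xi_2\|_\infty\le(6/\theta)^{1/3}/\rho_1\le233\,\theta^{1/6}/n.$$

Third, apply Lemma 3 to this new point, with $\rho=\rho_2$ and $\Lambda=\mathbb Z^n$. Here $d=m$. We obtain $\xi_3,h_3$ with $\|\xi_3\|_\infty\le200\,ms/n^2$ and
$$w-\xi_1-\xi_2-\xi_3-h_2-h_3\in\mathbb Z^n.$$

The vector $w'=w-h_2-h_3$ satisfies $Xw'=Xw$, lies within $\bar\delta$ of $\mathbb Z^n$, and has $\|w'-w\|_2\le6n/\eta=M$. Under the condition on $k$, an integer vector nearest to $w'$ lies in $\mathcal Q^n$. Hence $w'\in C_{\bar\delta}$ by (1). □

## B PROOF OF THEOREM 2

Fix $\gamma=10^{-3}$. For an integer $d\ge1$, put $N=2d$.

**Lemma 4.** (Parity-Check Lattice) There is $B\in\mathbb Z^{N\times d}$ of rank $d$ with $\det(B^\top B)\le9^d$ and the following property. For every prime $p$ and every primitive $z\in\mathbb Z^d$, more than $\gamma N$ coordinates of $Bz$ are nonzero modulo $p$.

*Proof.* Form $W\in\{0,1\}^{d\times N}$ by letting each column choose four rows uniformly and independently, and placing ones in the chosen rows. Call a nonempty set of columns *bad* if no row has exactly one $1$ in those columns. A bad set of size $t$ meets at most $2t$ rows. For $1\le t\le\gamma N$, the probability that a bad set of size $t$ exists is therefore at most
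$$\binom Nt\binom d{2t}\left(\frac{2t}d\right)^{4t}\le\left(\frac{8e^3t}d\right)^t\le3^{-t}.$$
These bounds sum to less than $1$, so we can fix $W$ with no bad set of size at most $\gamma N$.

Take a maximal independent set of rows of $W$, and add coordinate vectors until there are $d$ independent rows. The resulting matrix $W'$ has at most $9d$ ones. Let the columns of $B$ be a basis of $\mathbb Z^N\cap\ker W'$. The integer points of a rational subspace and of its orthogonal complement form lattices of equal determinant. Hence
$$\det(B^\top B)\le\det(W'W'^\top)\le(\|W'\|_F^2/d)^d\le9^d.$$

If $z$ is primitive, then so is $Bz$, and its support modulo $p$ is nonempty. Since $WBz=0$, that support is bad. It thus has more than $\gamma N$ elements. □

Let $R$ be an even positive integer, and fix a prime $p$ with $8R^2<p\le16R^2$. The *height* of $z\in\mathbb F_p$ is
$$\operatorname{ht}(z)=\min\{\max(|\alpha|,|\beta|):\alpha,\beta\in\mathbb Z,\ \beta\not\equiv0,\ \alpha\equiv\beta z\pmod p\}.$$
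The pigeonhole principle gives $1\le\operatorname{ht}(z)\le\sqrt p\le4R$. At most $4t$ residues have height $t$, so
$$\sum_{z\in\mathbb F_p}\operatorname{ht}(z)^{-3}<7.\tag{5}$$
For $x\in\mathbb F_p^N$, define
$$H(x)=\min_{y\in\mathbb F_p\setminus\{0\}}\frac1N\sum_{i=1}^N\log\operatorname{ht}(x_i/y).$$

Our random rows have the form
$$a=\sum_{j=1}^Rg_j\mathbf e_{i_j}\in\mathbb Z^N.\tag{6}$$
Here $i_j$ is uniform in $[N]$, $g_j$ is a uniform integer with $|g_j|\le\lceil R/j\rceil$, and all choices are independent. Since the $g_j$ are centered,
$$\mathbb E\|a\|_2^2\le\sum_j(2R/j)^2\le7R^2.\tag{7}$$

**Lemma 5.** (Small-Ball Estimate) There are absolute constants $R_0,C_1$ such that, if $R\ge R_0$ and $x\in\mathbb F_p^N$ has at least $\gamma N$ nonzero coordinates, then
$$\mathbb P(\langle a,x\rangle=0)\le\frac{C_1}R\,e^{-H(x)/4}.$$

*Proof.* Put $Y_j=x_{i_j}$. Let $J$ be the first index with $Y_J\ne0$, or $\infty$ if there is none. For $R_0$ large,
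$$\mathbb P(J>R/2)\le(1-\gamma)^{R/2}\le R^{-1}(4R)^{-1/4}\le R^{-1}e^{-H(x)/4}.\tag{8}$$

*Step 1: two coefficients.* Condition on all the $Y$'s, with $J=j\le R/2$. Fix $1\le b\le R/2$, put $l=j+b$, and condition also on every coefficient except $g_j,g_l$. The event $\langle a,x\rangle=0$ then prescribes the value of $g_jY_j+g_lY_l$.

Two distinct solutions $(g_j,g_l)$ differ by an integer vector $(\alpha,\beta)\in[-2R,2R]^2$ with $\alpha Y_j+\beta Y_l=0$ in $\mathbb F_p$. Since $Y_j\ne0$, we have $\beta\not\equiv0$. So this vector has maximum norm at least $\operatorname{ht}(Y_l/Y_j)$.

The determinant of any two such differences is divisible by $p$ and has absolute value at most $8R^2<p$. It is therefore zero, and all solutions lie on one real line. Their number is at most
$$1+\frac{2R}{\operatorname{ht}(Y_l/Y_j)}\le\frac{6R}{\operatorname{ht}(Y_l/Y_j)}.$$
There are at least $4R^2/(jl)$ equally likely pairs, and $l\le2jb$. Put $T_b=\log\operatorname{ht}(Y_{j+b}/Y_j)$. As $b$ was arbitrary,
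$$\mathbb P(\langle a,x\rangle=0\mid Y_1,\dots,Y_R)\le\frac{3j^2}R\min_{1\le b\le R/2}b\,e^{-T_b}.\tag{9}$$

*Step 2: averaging the minimum.* Now condition only on $J=j$ and $Y_j$. The $T_b$ are independent and identically distributed in $[0,\log4R]$, with some mean $\lambda\ge H(x)$. We claim that
$$\mathbb E\min_b b\,e^{-T_b}\le11e^{-\lambda/4}.\tag{10}$$
The minimum never exceeds $1$, so we may assume $\lambda\ge1$. We have
$$\int_{\lambda/2}^\infty\mathbb P(T_1>t)\,dt\ge\frac\lambda2=\int_{\lambda/2}^\infty\frac{\lambda^2}{4t^2}\,dt.$$
Hence some $t\ge\lambda/2$ satisfies $\mathbb P(T_1>t)\ge\lambda^2/(4t^2)$. Necessarily $t<\log4R$, so $\lceil4t^2\rceil\le R/2$ for $R_0$ large.

With probability at least $1-e^{-\lambda^2}$, one of the first $\lceil4t^2\rceil$ variables exceeds $t$. In that event the minimum is at most
$$(4t^2+1)e^{-t}\le10e^{-t/2}\le10e^{-\lambda/4}.$$
This proves (10).

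Finally, $\mathbb P(J=j)\le(1-\gamma)^{j-1}$ and $\sum_jj^2(1-\gamma)^{j-1}\le2/\gamma^3$. Combining (8), (9) and (10) proves the lemma with $C_1=1+66/\gamma^3$. □

**Lemma 6.** (Core Matrix) There is an absolute constant $c_1>0$ with the following property. If $24d\le s\le n$, there are $A\in\mathbb Z^{d\times n}$ and $w\in\mathbb R^n$ such that every $s$ columns of $A$ have rank $d$ and $\delta(A,w)\ge c_1ds/n^2$.

*Proof.* Let $R$ be the least even integer that is at least $\max\{R_0,\,8eC_1n/s\}$, so that $R=O(n/s)$. Let $G\in\mathbb Z^{n\times N}$ have independent rows distributed as in (6).

Say that $G$ *fails* if some $x\in\mathbb F_p^N$ with at least $\gamma N$ nonzero coordinates is annihilated by $s$ rows of $G$. It suffices to test one $x$ on each line through the origin. We choose it so that $NH(x)=\sum_i\log\operatorname{ht}(x_i)$. Since $s/4\ge3N$, inequality (5) bounds the sum over these representatives:
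$$\sum_xe^{-sH(x)/4}\le\sum_{x\in\mathbb F_p^N}\prod_i\operatorname{ht}(x_i)^{-3}\le7^N\le2^s.$$
By Lemma 5,
$$\mathbb P(G\text{ fails})\le\binom ns\left(\frac{2C_1}R\right)^s\le\left(\frac{2eC_1n}{sR}\right)^s\le\frac14.$$
By (7) and Markov's inequality, $\|G\|_F^2\le14nR^2$ with probability at least $1/2$. Fix a $G$ that satisfies this bound and does not fail. Set $A=(GB)^\top$, with $B$ from Lemma 4.

If some $s$ columns of $A$ had rank less than $d$, there would be a primitive $z\in\mathbb Z^d$ such that $s$ rows of $G$ annihilate $Bz$. By Lemma 4, $G$ would fail. So every $s$ columns have rank $d$.

Let $O$ be a matrix whose columns form an orthonormal basis of the column space of $B$. The arithmetic–geometric mean inequality gives
$$\det(AA^\top)=\det(B^\top B)\det(O^\top G^\top GO)\le9^d\left(\frac{\|G\|_F^2}d\right)^d\le\left(\frac{126\,nR^2}d\right)^d.$$
The volume formula for zonotopes, Cauchy–Schwarz and Cauchy–Binet now give
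$$\operatorname{vol}(A[-t,t]^n)=(2t)^d\sum_{|S|=d}|\det A_S|\le(2t)^d\binom nd^{1/2}\det(AA^\top)^{1/2}\le\left(\frac{38\,tnR}d\right)^d.$$
For $t=d/(40nR)$ this volume is less than $1$, so $\mathbb Z^d+A[-t,t]^n\ne\mathbb R^d$. Choose $w$ with $Aw$ outside this set. Since $A\mathbb Z^n\subseteq\mathbb Z^d$, we obtain $\delta(A,w)\ge t\ge c_1ds/n^2$. □

*Proof of Theorem 2.* It suffices to find an integer matrix $A$ with $d\le m$ rows that has the required grid distance and in which every $s$ columns have rank $d$. Indeed, suppose that $d<m$. Since $d<s$, an integer row chosen outside finitely many proper subspaces raises the rank of every set of $s$ columns. Appending it shrinks the kernel, so $\delta$ cannot decrease. We repeat this until there are $m$ rows.

For the first bound, let $A$ be a single row with $n-s+1$ ones and $s-1$ zeros, and choose $w$ with $Aw=1/2$. Then $\delta(A,w)\ge1/(2(n-s+1))$. If $s<24$, this also gives the second bound, because $ms/n^2\le24/n$.

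If $s\ge24$, apply Lemma 6 with $d=\min\{m,\lfloor s/24\rfloor\}\ge m/48$. Taking the better of the two examples proves the theorem with $c=\min\{1,c_1\}/48$. □
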